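\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vol}{\operatorname{vol}}

\title{Minimax Regret of Collaborative Kernel-based Bandits\\ with Personalized Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kernel-based bandits with $K$ clients and a server. Client $i$ observes only its own function, but its reward is a mixture of that function, with weight $\alpha_i$, and the average of all $K$ functions. For Mat\'ern kernels we determine the minimax regret up to constant factors, for every $K\ge2$, every horizon $T$ and every choice of weights. With $p=2+d/\nu$ and weights bounded away from $0$ and $1$, it is of order $(KT)^{p/(p+1)}+KT^{1-1/p}$. This improves the $\tilde{\cO}(KT^{p/(p+1)})$ bound of Salgia, Vakili and Zhao by a polynomial factor and removes its logarithms. For general weights, the cost of exploring on behalf of others is governed by the single number $K^{-1}\sum_i(1-\alpha_i)\sum_j\alpha_j^{1/p}$. Up to polylogarithmic factors, the upper bound extends to kernels with information gain $\tilde{\cO}(T^{1-2/p})$, and it is tight for the Squared Exponential kernel.
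\end{abstract}

\section{Introduction}

\subsection{Kernel-based Bandits with Personalized Rewards}

In a kernel-based bandit, a learner maximizes an unknown element of a reproducing kernel Hilbert space (RKHS) from noisy evaluations. Salgia, Vakili and Zhao~\cite{SVZ} introduced a version with $K$ clients. Client $i$ can evaluate only its own function $h_i$, whereas its reward is
\[
f_i=\alpha_ih_i+(1-\alpha_i)g,\qquad g=\frac1K\sum_{j=1}^Kh_j .
\]
A client may therefore have to query points that are bad for itself, because other clients need the answers.

Suppose that the information gain of the kernel grows as $T^{\kappa}$. The main theorem of~\cite{SVZ} states that their policy CEPE has total regret $\cO(KT^{2/(3-\kappa)}\log^{1/3}(T/\delta))$ with probability $1-\delta$. For Mat\'ern kernels they also give the lower bound $\Omega(\alpha_*T^{2/(3-\kappa)})$, where $\alpha_*=\max_i\min\{\alpha_i,1-\alpha_i\}$. These results identify the exponent of $T$ when $K$ and the weights are fixed, but they differ by a factor $K/\alpha_*$ and by logarithms. In particular, they leave open whether a client is any better off in a large network than in a network of two.

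\subsection{Main Contributions}

We close this gap. Put $p=2/(1-\kappa)$, so that $p/(p+1)=2/(3-\kappa)$, and let
\begin{equation}\label{eq:chi}
\chi=\frac1K\sum_{i=1}^K(1-\alpha_i)\sum_{j=1}^K\alpha_j^{1/p}.
\end{equation}
For the Mat\'ern kernel of smoothness $\nu>0$ on $[0,1]^d$ we have $p=2+d/\nu$. We prove that its minimax expected regret is
\begin{equation}\label{eq:main}
\Theta\Big(K+(KT)^{1-\frac1p}+T^{1-\frac1p}\sum_{i=1}^K\alpha_i+(\chi T)^{\frac p{p+1}}\Big),
\end{equation}
with constants independent of $K\ge2$, $T\ge1$ and $\alpha\in[0,1]^K$ (Theorems~\ref{thm:matern} and~\ref{thm:lower}). The four terms are the costs of the first round, of optimizing $g$ jointly, of learning the individual functions, and of exploring for others.

When the weights are bounded away from $0$ and $1$, the rate is $(KT)^{p/(p+1)}+KT^{1-1/p}$. This is smaller than the bound for CEPE by the factor $\min\{K,T^{1/p}\}^{1/(p+1)}$, in addition to the logarithm. Once $K\ge T^{1/p}$, the average regret per client is of order $T^{1-1/p}$, the rate of a single learner who observes its own reward.

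Our policy, Priced Exploration with Local Elimination (PELE), gives each query made for the server a price that bounds its regret. Expensive clients and expensive regions are learned less accurately. With Gaussian process (GP) estimates, PELE attains~\eqref{eq:main} up to polylogarithmic factors for general kernels (Theorem~\ref{thm:general}).

A variant, M-PELE, removes these factors for Mat\'ern kernels. It uses a multilevel estimator that avoids union bounds over points and over groups of clients. Its analysis also uses a packing lemma, which shows that the regions with different prices have bounded total volume even after they are covered by cubes.

\subsection{Related Work}

The closest work is~\cite{SVZ}, from which we take the model. For finitely many arms, the mixed reward was introduced by Shi, Shen and Yang~\cite{SSY}. R\'eda, Vakili and Kaufmann~\cite{RVK} proved a gap-dependent lower bound for general mixing weights, and Shidani and Vakili~\cite{SV} matched it. Those results concern a fixed instance as $T\to\infty$. Arabzadeh, Grant and Leslie~\cite{AGL} treat $\cX$-armed bandits with a common weight and state a bound $\tilde{\cO}(T^{(d'+2)/(d'+3)})$, where $d'$ is a near-optimality dimension. For kernel bandits in which all clients have the same function, Pavlovic, Salgia and Zhao~\cite{PSZ} attain the centralized rate up to logarithms. We know of no earlier result that determines the dependence on $K$ or on the weights in the model of~\cite{SVZ}.

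For a single learner with a Mat\'ern kernel, the lower bound $\Omega(T^{1-1/p})$ is due to Scarlett, Bogunovic and Cevher~\cite{SBC}, and elimination algorithms such as~\cite{LS} match it up to logarithms. Ma and Scarlett~\cite{MS} match it up to constants for $\nu<2$ and within $\sqrt{\log T}$ for $\nu\ge2$. This problem corresponds to $\alpha_i\equiv1$ in~\eqref{eq:main}.

Several of our tools are borrowed. Allocating samples according to their regret appears in~\cite{RVK,SV} and in inverse gap weighting~\cite{AL}. Our GP estimator is the maximum variance design of~\cite{VBJBS}, which CEPE also uses. Local polynomials were used for smooth bandits in~\cite{LWS}. Our halving routine adapts median elimination~\cite{EMM} and sequential thresholding~\cite{MN}, and the telescoping estimator is a form of multilevel Monte Carlo~\cite{HS,Giles}. The lower bound uses hidden bumps as in~\cite{SBC}, together with the idea from~\cite{SVZ} of placing one client's optimum away from the region that another client needs to learn.

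\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}\label{sec:problem}

Let $\cX\subset\R^d$ be compact, and let $k$ be a known continuous kernel with $k(x,x)\le1$ and RKHS $H_k$. In round $t$, each of $K\ge2$ clients chooses a point $x_{i,t}$ and observes $h_i(x_{i,t})$ plus noise. The $K$ queries of a round are simultaneous. Between rounds, clients may exchange messages with the server.

\begin{assumption}\label{as:norm}
$\|h_i\|_{H_k}\le1$ for all $i$. (Any other known bound reduces to this one by rescaling.)
\end{assumption}

\begin{assumption}\label{as:noise}
Each query receives a fresh, independent, centered $\sigma_0$-sub-Gaussian noise term. Its law may depend on the client and the point, but not on time.
\end{assumption}

\begin{assumption}\label{as:grid}
There are known finite sets $\cX_n\subset\cX$, of size polynomial in $n$, such that $\max_{\cX}f-\max_{\cX_n}f\le n^{-2}$ whenever $\|f\|_{H_k}\le1$.
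\end{assumption}

Uniform grids satisfy Assumption~\ref{as:grid} for Mat\'ern and Squared Exponential (SE) kernels on $[0,1]^d$, because the unit ball of $H_k$ is uniformly H\"older continuous.

\subsubsection{Personalization weights}

The weights $\alpha_i\in[0,1]$ are known, and we label the clients so that $\alpha_1\ge\dots\ge\alpha_K$. Given $p\ge2$, write
\[
\beta_i=1-\alpha_i,\qquad \bar\beta=\frac1K\sum_i\beta_i,\qquad \bar a=\frac1K\sum_i\alpha_i^{1/p},
\]
so that $\chi=K\bar a\bar\beta$. The functions $g$ and $f_i$ lie in the unit ball of $H_k$. Hence they are bounded by $1$, and $|f_i-g|\le2\alpha_i$.

\subsubsection{The learning objective}

The regret is $R(T)=\sum_{i=1}^K\sum_{t=1}^T(\max_{\cX}f_i-f_i(x_{i,t}))$. We bound its moments $\|R(T)\|_\rho=(\E R(T)^\rho)^{1/\rho}$, for $\rho\ge1$, in terms of
\[
\Psi_\rho=K\rho\log^3(2\rho)+\rho^{\frac1p}\Big(K^{1-\frac1p}+\sum_i\alpha_i\Big)T^{1-\frac1p}+\rho^{\frac1{p+1}}(\chi T)^{\frac p{p+1}} .
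\]
Logarithms are to base two, so $\Psi_1$ is the expression in~\eqref{eq:main}. By Markov's inequality,
\begin{equation}\label{eq:markov}
\bP(|Y|>2\|Y\|_\rho)\le2^{-\rho}.
\end{equation}
Thus $\rho=1$ gives a bound in expectation, and $\rho=\log(2/\delta)$ gives one with probability $1-\delta$.

Constants, including those in $\lesssim$ and $\cO(\cdot)$, never depend on $K$, $T$, $\alpha$, $\rho$ or the functions $h_i$. They may depend on the kernel, the domain and its grids, $p$ and $\sigma_0$. We write $|u|_A=\sup_{x\in A}|u(x)|$.

\subsection{Preliminaries on GP Models and Concentration}

For points $x_1,\dots,x_N$, let $\mathbf K$ be the kernel matrix, $\mathbf k(x)=(k(x_t,x))_{t\le N}$ and $w(x)=(\mathbf K+I)^{-1}\mathbf k(x)$. The GP posterior mean for responses $y$ is $w(x)^\top y$. The posterior variance is
\begin{equation}\label{eq:gp}
\sigma_N^2(x)=k(x,x)-\mathbf k(x)^\top w(x)=\Big\|k(x,\cdot)-\sum_tw_t(x)k(x_t,\cdot)\Big\|_{H_k}^2+\|w(x)\|_2^2 ,
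\end{equation}
where the second equality follows by expanding the square (see~\cite{VBJBS}). As in~\cite{SVZ}, the information gain is $\gamma_N=\max_{x_1,\dots,x_N}\sum_{t\le N}\sigma_{t-1}^2(x_t)$.

We use two standard moment bounds, valid for $L\ge2$. If $Y_1,\dots,Y_N$ satisfy $\bP(|Y_a|>u\tau)\le2e^{-u^2}$ for all $u\ge1$, then
\begin{equation}\label{eq:subg}
\big\|\max_a|Y_a|\big\|_L\lesssim\tau\sqrt{L+\log N},\qquad
\Big\|\Big(\sum_aY_a^2\Big)^{1/2}\Big\|_L\lesssim\tau\sqrt{L+N},
\end{equation}
where the second bound requires independence.

\section{The PELE Policy}

\subsection{Algorithm Description}

PELE takes a parameter $\rho\ge1$ and runs in epochs of length $n=1,2,4,\dots$, so it does not need to know $T$. In each epoch the server learns about $g$ through \emph{service queries}, and then issues a report. During the next epoch, each client combines this report with its own observations.

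\subsubsection{Priced estimation}

To query a group $G$ of clients at $x$ is to have a uniformly random member of $G$ query $x$. The response has mean $h_G(x)$, where $h_G=|G|^{-1}\sum_{j\in G}h_j$, and its noise is $\sqrt{1+\sigma_0^2}$-sub-Gaussian.

A \emph{priced estimator} receives a nonempty set $A\subseteq\cX_n$, at most $\log(2K)$ disjoint groups $G$, weights $q_G>0$ that sum to one, prices $c_G>0$, a precision $\lambda$ with $\lambda c_G^{1/p}\gtrsim n^{-3}$ for all $G$, and an order $L\ge2$. It queries the groups at points of $A$ in $\cO(\log(2n))$ batches, each chosen after the responses to the previous ones are known. It then returns a function $\hat u$ on $A$. Its \emph{bill} is the sum of the prices of its queries. We say that it has \emph{overhead} $\Gamma\ge1$ if
\begin{equation}\label{eq:est}
\Big\|\,\Big|\hat u-\sum_Gq_Gh_G\Big|_A\Big\|_L\le\lambda\sum_Gq_Gc_G^{1/p}
\qquad\text{and, surely,}\qquad\text{bill}\le\Gamma L\lambda^{-p}.
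\end{equation}

\begin{lemma}\label{lem:gp}
Suppose that $\gamma_N\lesssim N^\kappa\log^{\kappa'}(2N)$ with $\kappa\in[0,1)$ and $\kappa'\ge0$, and let $p=2/(1-\kappa)$. There is a priced estimator with overhead $\Gamma=C\log(2K)\log^{1+\kappa'p/2}(2n)$.
\end{lemma}

\subsubsection{The parameters of an epoch}

PELE uses this estimator and sets $\Lambda=C_0\Gamma\rho\log(2n)$, where $C_0\ge1$ is a large constant. The target regret per client and round, and the final precision, are
\begin{equation}\label{eq:theta}
\theta=\max\Big\{n^{-2},\ \Big(\frac{\Lambda}{Kn}\Big)^{\frac1p},\ \Big(\frac{\Lambda(\bar a\bar\beta)^p}{Kn}\Big)^{\frac1{p+1}}\Big\},
\qquad\lambda_*=\frac{\theta}{\max\{\theta^{1/p},\bar a\bar\beta\}}.
\end{equation}
If $\theta>1$, the server does nothing in this epoch. Otherwise let $\omega=\max\{\bar a^p,\theta\}$ and $r_*=\lfloor\log(1/\omega)\rfloor$.

The groups are $G_t=\{j\le K:2^t\le j<2^{t+1}\}$ for $0\le t\le\log K$, with weights $q_G=|G|/K$. Thus $g=\sum_Gq_Gh_G$. For $0\le r\le r_*$ define
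\[
b_G=\max\Big\{\max_{j\in G}\alpha_j,\ \theta q_G^{-3/2}\Big\},\qquad c_G^r=\max\{2^{-r},b_G\},\qquad\bar c_r=\sum_Gq_G(c_G^r)^{1/p}.
\]
Up to a constant, the price $c_G^r$ bounds the regret of a member of $G$ at a point that is $2^{-r}$-optimal for $g$. The term $\theta q_G^{-3/2}$ keeps small groups from receiving more queries than they have time to answer.

\subsubsection{Exploration by the server}

\emph{Stage 1.} Let $A_0=\cX_n$. For $r=0,\dots,r_*-1$, obtain an estimate $\tilde g_r$ on $A_r$ with prices $c^r$, precision $\lambda_r=2^{-r-4}/\bar c_r$ and order $L_r=4\rho\log(2^{1-r}/\theta)$. Set
\[
A_{r+1}=\big\{x\in A_r:\ \tilde g_r(x)\ge\max\nolimits_{A_r}\tilde g_r-2^{-r-1}\big\}.
\]

\emph{Stage 2.} The \emph{shells} $S_r=A_r\setminus A_{r+1}$ for $r<r_*$, together with $S_{r_*}=A_{r_*}$, partition $\cX_n$. On each nonempty $S_r$, call the estimator with prices $c^r$, precision $\lambda_*$ and order $2\rho$. The outputs form a function $\hat g$ on $\cX_n$.

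\subsubsection{Communication protocol}

The server sends out one batch at a time, and the clients answer the queries assigned to them at the rate of one per round. If both stages finish within the epoch, the server broadcasts the report $(\hat g,A_0,\dots,A_{r_*})$. Otherwise it abandons the remaining queries and issues no report.

\subsubsection{Query policy}

In the next epoch, of length $2n$, client $i$ runs the following routine in the rounds in which it has no service query to answer. If there is no report, it plays arbitrarily in those rounds.

Let $r_i$ be the largest $r\in\{0,\dots,r_*\}$ with $2^{-r}\ge8\alpha_i$, or $0$ if there is none. The active set is initially $A_{r_i}$. Put $\vartheta=(\Lambda/n)^{1/p}$. Phase $0$ makes no queries and sets $\hat h=0$. Each phase $s\ge1$ with $2^{-s}\ge\vartheta$ obtains an estimate $\hat h$ of $h_i$ on the active set, using the single group $\{i\}$, price $1$, precision $2^{-s-1}$ and order $2\rho\log(2^{1-s}/\vartheta)$. After each phase $s\ge0$, the client keeps the points at which $\alpha_i\hat h+\beta_i\hat g$ is within $2^{1-s}\alpha_i$ of its maximum over the active set. After the last phase it plays any remaining point.

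\subsection{Performance Analysis}

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:norm}--\ref{as:grid} hold, and let $\kappa,\kappa',p$ be as in Lemma~\ref{lem:gp}. For all $K$, $T$, $\alpha$ and $\rho\ge1$, PELE satisfies
\[
\|R(T)\|_\rho\lesssim\Psi_{\rho'},\qquad\rho'=\rho\log(2K)\log^{2+\kappa'p/2}(2T).
\]
In particular, for $\rho=\log(2/\delta)$, with probability at least $1-\delta$,
\[
R(T)=\tilde{\cO}\Big((KT)^{\frac2{3-\kappa}}+KT^{\frac{1+\kappa}2}\Big),
\]
where $\tilde{\cO}$ hides factors polylogarithmic in $K$, $T$ and $1/\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Its main balance is the following. The service queries cost about $\lambda_*^{-p}$. In return, client $i$ learns $g$ to accuracy about $\lambda_*(\bar a+\alpha_i^{1/p})$ on the region that can contain its maximizer. Over $n$ rounds these errors cost the clients about $\lambda_*\chi n$ in total. The two costs are equal at the value $(\chi n)^{p/(p+1)}$.

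\section{Removing the Logarithmic Factors via Multilevel Estimation}\label{sec:multi}

In this section $k$ is a Mat\'ern kernel of smoothness $\nu>0$ on $\cX=[0,1]^d$, and $p=2+d/\nu$.

\subsection{Sparse Piecewise Polynomial Approximation}

Let $\cQ_l$ be the partition of $\cX$ into dyadic cubes of side $2^{-l}$, with boundaries assigned so that the partitions are nested. Let $\cP$ be the space of polynomials of degree less than $\lceil\nu+d/2\rceil$, let $D=\dim\cP$, and put $e_Q(h)=\inf_{P\in\cP}|h-P|_Q$. Then
\begin{equation}\label{eq:BH}
\sum_{Q\in\cQ_l}e_Q(h)^2\lesssim4^{-l\nu}\qquad\text{whenever }\|h\|_{H_k}\le1 .
\end{equation}
Indeed, $H_k$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm~\cite[Chapter~10]{Wendland}. On the unit cube, the Sobolev embedding and the Bramble--Hilbert lemma (see~\cite{DS} for fractional orders) bound the uniform distance to $\cP$ by a constant times the Sobolev seminorm. Rescaling gives $e_Q(h)\lesssim2^{-l\nu}|h|_{H^{\nu+d/2}(Q)}$. The squared seminorms on disjoint cubes sum to at most the squared seminorm on $\cX$.

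Every nonempty finite $E\subset\cX$ contains at most $D$ \emph{nodes} $z$, with associated polynomials $P_z\in\cP$, such that
\begin{equation}\label{eq:nodes}
|P_z|_E\le1\qquad\text{and}\qquad P=\sum_zP(z)P_z\ \text{ on }E\quad\text{for all }P\in\cP .
\end{equation}
To see this, take a basis of $\cP$ restricted to $E$, choose nodes that maximize the absolute determinant of its values, and apply Cramer's rule. This is the barycentric spanner of~\cite{AK}.

Fix a nonempty finite $A$ and a function $h$ in the unit ball. For a cube $Q$ that meets $A$, let $I_Qh=\sum_zh(z)P_{Q,z}$ be the interpolant at the nodes of $A\cap Q$. By~\eqref{eq:nodes}, $|h-I_Qh|_{A\cap Q}\le(D+1)e_Q(h)$. Let $Q^+$ be the parent of $Q$, with $I_{Q^+}=0$ for $Q=\cX$. Define the vector $v_l$, indexed by the cubes $Q\in\cQ_l$ that meet $A$ and their nodes $z$, and the linear map $\Phi_l$, by
\[
v_l(Q,z)=h(z)-I_{Q^+}h(z),\qquad\Phi_lv=\sum_{Q,z}v(Q,z)P_{Q,z}\mathbf 1_Q .
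\]
On $A\cap Q$ we have $\Phi_lv_l=I_Qh-I_{Q^+}h$. Also $|v_l(Q,z)|\le(D+1)e_{Q^+}(h)$ for $l\ge1$. With~\eqref{eq:BH}, this gives a constant $C_1\ge1$ such that
\begin{equation}\label{eq:hier}
\|v_l\|_2\le C_12^{-l\nu},\qquad|\Phi_lv|_A\le D\|v\|_\infty,\qquad\Big|h-\sum_{l\le J}\Phi_lv_l\Big|_A\lesssim2^{-J\nu}.
\end{equation}

A coordinate of $v_l$ is a combination of at most $D+1$ values of $h$ on $A$, with coefficients in $[-1,1]$. It can therefore be \emph{probed} with $\cO(1)$ queries and centered $\cO(1)$-sub-Gaussian noise.

The routine $\mathrm{Halve}(v,\eta,s)$ starts with all coordinates of $v$ active. In step $t=0,1,\dots$, it probes each active coordinate $\lceil C\eta^{-2}(t+\log(2s))\rceil$ times, for a large constant $C$, and averages these probes. If at most $8s$ coordinates are active, it returns their averages, and zero for the other coordinates. Otherwise it keeps the half, rounded down, with the largest absolute averages.

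The \emph{depth-$J$ estimate} of $h$ is $\hat h^J=0$ for $J<0$. For $J\ge0$ it is
\[
\hat h^J=\sum_{j=0}^J\Phi_{J-j}\hat v^J_{J-j},\qquad
\hat v^J_{J-j}=\mathrm{Halve}\Big(v_{J-j},\frac{2^{-J\nu}}{(j+1)^2},s_j\Big),\qquad s_j=\lceil C_1^24^{j\nu}(j+1)^4\rceil .
\]

\subsection{PELE with Multilevel Estimation}

Estimating every group to full accuracy would multiply the bill by the number of groups. We therefore sample the groups, using many coarse estimates and few fine ones.

Given the inputs of a priced estimator, let $\bar c=\sum_Gq_Gc_G^{1/p}$ and $\pi_G=q_Gc_G^{1/p}/\bar c$. Let $J_G$ be the least integer with $2^{-J_G\nu}\le c_*\lambda c_G^{1/p}$, where $c_*\le1$ is a small constant. For each integer $m$ with $0\le m\le\max_GJ_G$, draw
\[
N_m=\lceil L4^{m\nu}(m+1)^4\rceil
\]
groups independently from $\pi$. For each draw $G$, use fresh queries to form
\begin{equation}\label{eq:X}
X=\frac{q_G}{\pi_G}\big(\hat h_G^{J_G-m}-\hat h_G^{J_G-m-1}\big).
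\end{equation}
The output $\hat u$ is the sum over $m$ of the averages of these $N_m$ functions, an empty sum being zero. All runs of Halve proceed in parallel, one step per batch.

\begin{lemma}\label{lem:multi}
This procedure is a priced estimator with constant overhead $\Gamma$.
\end{lemma}

M-PELE is PELE with this estimator and with $\Lambda=C_0\Gamma\rho$.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:matern}
Let $k$ be a Mat\'ern kernel of smoothness $\nu>0$ on $[0,1]^d$, let $p=2+d/\nu$, and let Assumptions~\ref{as:norm} and~\ref{as:noise} hold. For all $K\ge2$, $T\ge1$, $\alpha\in[0,1]^K$ and $\rho\ge1$, M-PELE satisfies $\|R(T)\|_\rho\lesssim\Psi_\rho$. In particular, for $\rho=1$,
\[
\E R(T)\lesssim K+(KT)^{\frac{\nu+d}{2\nu+d}}+T^{\frac{\nu+d}{2\nu+d}}\sum_i\alpha_i+(\chi T)^{\frac{2\nu+d}{3\nu+d}},
\]
and for $\rho=\log(2/\delta)$ we have $R(T)\lesssim\Psi_\rho$ with probability at least $1-\delta$.
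\end{theorem}

Lemma~\ref{lem:multi} alone would leave a logarithmic factor, because Stage~2 calls the estimator once per shell. Appendix~\ref{app:matern} removes it by showing that all the shells together cost as much as a constant number of calls on the whole domain.

\section{Regret Lower Bound}

The next theorem applies to every policy, including randomized policies that know $T$ and share all observations after each round.

\begin{theorem}\label{thm:lower}
Let $\cX=[0,1]^d$ and let the noise be $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$. Let $k$ be a Mat\'ern kernel with $p=2+d/\nu$, or an SE kernel with $p=2$. For all $K\ge2$, $T\ge1$ and $\alpha\in[0,1]^K$, every policy satisfies
\[
\sup_{\|h_1\|_{H_k},\dots,\|h_K\|_{H_k}\le1}\E R(T)\gtrsim\Psi_1 .
\]
\end{theorem}

Theorems~\ref{thm:matern} and~\ref{thm:lower} prove~\eqref{eq:main}. The SE kernel has $\gamma_N\lesssim\log^{d+1}(2N)$~\cite{SKKS}, so Theorem~\ref{thm:general} is tight for it up to polylogarithmic factors. Appendix~\ref{app:lower} contains the proof.

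\begin{remark}
The hard instance explains the power $\alpha_j^{1/p}$ in~\eqref{eq:chi}. Many clients hide bumps at one common location. Finding a bump of height $\varepsilon$ takes about $\varepsilon^{-p}$ queries, each of which costs client $j$ about $\alpha_j$. A policy with regret $\cR$ therefore misses bumps of heights about $(\alpha_j/\cR)^{1/p}$. These heights are averaged in $g$, and client $i$ loses the fraction $1-\alpha_i$ of the result.
\end{remark}

\section{Conclusion}

We determined the minimax regret of personalized Mat\'ern bandits up to constants, jointly in the horizon, the number of clients and the weights. The cost of exploring for others can be shared, so it grows sublinearly with the size of the network. Some questions remain. A polylogarithmic gap is left for the SE kernel, and we have no lower bound for general kernels or for the dependence on $\delta$. We have also not optimized communication. It would be useful to attain~\eqref{eq:main} with messages as short as those of the sparse variant of CEPE~\cite{SVZ}.

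\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We analyze the policy for any priced estimator of overhead $\Gamma$ and any $\Lambda\ge C_0\Gamma\rho$, so that the argument also applies to M-PELE. For the epoch of length $n$, let $R_n$ be the regret of its service queries plus the regret of the non-service queries of the next epoch. Since instantaneous regret lies in $[0,2]$,
\begin{equation}\label{eq:split}
R(T)\le2K+\sum_{n\le T}R_n,\qquad R_n\le6Kn,
\end{equation}
where $n$ ranges over powers of two.

Fix an epoch with $\theta\le1$. For the analysis, let the server's procedure run to completion, with additional independent samples if it overruns the epoch. All random variables below refer to this completed run, and $\cB$ is its total bill. The actual service queries are a subset of its queries. By Assumption~\ref{as:noise}, \eqref{eq:est} holds for each call conditionally on the earlier ones.

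\paragraph{Parameters.} From~\eqref{eq:theta} and the definition of $r_*$,
\begin{equation}\label{eq:par}
\Lambda\lambda_*^{-p}\le Kn\theta,\qquad\theta\le\lambda_*\le\theta^{1-1/p},\qquad\lambda_*\bar a\bar\beta\le\theta,\qquad n^{-2}\le\theta\le\omega\le2^{-r_*}<2\omega .
\end{equation}
The weights $\alpha_j$ are sorted, so $\sum_t2^t\alpha_{2^t}^{1/p}\le2\sum_j\alpha_j^{1/p}$. Moreover $\sum_Gq_G^{1-3/(2p)}\le\sum_t(2^t/K)^{1/4}\lesssim1$. Hence, for $r\le r_*$,
\begin{equation}\label{eq:price}
\sum_Gq_Gb_G^{1/p}\lesssim\bar a+\theta^{1/p}\lesssim\omega^{1/p},\qquad2^{-r/p}\le\bar c_r\lesssim2^{-r/p}.
\end{equation}
In particular, every call meets the requirement $\lambda c_G^{1/p}\gtrsim n^{-3}$. The bill of Stage~1 is at most
\begin{equation}\label{eq:bill1}
\sum_{r<r_*}\Gamma L_r\lambda_r^{-p}\lesssim\Gamma\rho\sum_{r<r_*}2^{r(p-1)}\log\frac{2^{1-r}}\theta\lesssim\Gamma\rho\,\theta^{1-p}\le\Gamma\rho\lambda_*^{-p}.
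\end{equation}
Each of the at most $r_*+1\lesssim\log(2n)$ calls in Stage~2 has a bill of at most $2\Gamma\rho\lambda_*^{-p}$. Therefore, surely,
\begin{equation}\label{eq:crude}
\cB\lesssim\Gamma\rho\log(2n)\lambda_*^{-p}.
\end{equation}

\paragraph{The shells.} For $x\in\cX$ let $\Delta(x)=\max_{\cX_n}g-g(x)$. Say that call $r$ of Stage~1 fails if $|\tilde g_r-g|_{A_r}>2^{-r-3}$. By~\eqref{eq:est} and~\eqref{eq:markov}, this has probability at most $2^{-L_r}$. Let $\bar r$ be the first call that fails, with $\bar r=r_*$ if none does. For $r\le\bar r$,
\begin{equation}\label{eq:inv}
\{x\in\cX_n:\Delta(x)\le2^{-r-1}\}\subseteq A_r\subseteq\{x\in\cX_n:\Delta(x)\le2^{1-r}\}.
\end{equation}
This is clear for $r=0$. If it holds for $r$ and call $r$ does not fail, then the estimated gaps on $A_r$ are within $2^{-r-2}$ of $\Delta$. So all grid points with $\Delta\le2^{-r-2}$ survive, and all survivors have $\Delta\le2^{-r}$. This proves~\eqref{eq:inv} by induction.

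Let $Z=2^{-\bar r}/\theta$ if some call fails, and $Z=1$ otherwise. Then $Z\ge2^{r_*-\bar r}\ge1$, and
\begin{equation}\label{eq:Z}
\|Z\|_{2\rho}\le1+\sum_{r<r_*}\frac{2^{-r}}\theta\,2^{-L_r/(2\rho)}=1+\frac14\sum_{r<r_*}2^r\theta\le2 .
\end{equation}

\paragraph{Service queries.} Since $|f_j-g|\le2\alpha_j$, the regret of client $j$ at $x$ is at most $\theta+\Delta(x)+4\alpha_j$. A query with price $c_G^r$ is made by some $j\in G$ at a point of $A_r$. There $\Delta\le2^{1-\min\{r,\bar r\}}\le2Z2^{-r}$, so the regret of the query is at most $7Zc_G^r$. By the Cauchy--Schwarz inequality and~\eqref{eq:Z}, the total service regret has $\rho$-norm at most $14\|\cB\|_{2\rho}$.

\paragraph{The error of the report.} Let $\hat f_i=\alpha_ih_i+\beta_i\hat g$ and $E_r=|\hat g-g|_{S_r}$, with $E_r=0$ for an empty shell. We claim that for every $x\in A_{r_i}$,
\begin{equation}\label{eq:plug}
\max_{\cX}f_i-f_i(x)\le\Big[\max_{A_{r_i}}\hat f_i-\hat f_i(x)\Big]+2\beta_i\sum_{r\ge r_i}E_r+4Z\theta .
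\end{equation}
Suppose first that $r_i\le\bar r$. A maximizer of $f_i$ over $\cX_n$ has $\Delta\le4\alpha_i$. Either $r_i=0$ or $4\alpha_i\le2^{-r_i-1}$, so this maximizer lies in $A_{r_i}$ by~\eqref{eq:inv}. The claim then follows from $|\hat f_i-f_i|_{A_{r_i}}\le\beta_i\sum_{r\ge r_i}E_r$ and $n^{-2}\le\theta$. Suppose next that $r_i>\bar r$. Then a call has failed, $x\in A_{\bar r}$ and $4\alpha_i\le2^{-\bar r}$. The left side is thus at most $\theta+3\cdot2^{-\bar r}\le4Z\theta$.

By~\eqref{eq:est} and~\eqref{eq:price}, $\|E_r\|_\rho\lesssim\lambda_*2^{-r/p}$. The definition of $r_i$ gives $2^{-r_i}\lesssim\alpha_i+\omega$. The sequences $(\beta_i)$ and $(\alpha_i^{1/p})$ are oppositely ordered, so Chebyshev's sum inequality gives $\sum_i\beta_i\alpha_i^{1/p}\le K\bar a\bar\beta$. With~\eqref{eq:par} we obtain
\begin{equation}\label{eq:plugsum}
\Big\|\sum_i\beta_i\sum_{r\ge r_i}E_r\Big\|_\rho\lesssim\lambda_*\sum_i\beta_i\big(\alpha_i^{1/p}+\bar a+\theta^{1/p}\big)\le3K\theta .
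\end{equation}

The next two lemmas handle the bracket in~\eqref{eq:plug} and the possibility that no report is issued. They are proved at the end of this appendix.

\begin{lemma}\label{lem:local}
Conditionally on the report, the sum of the brackets in~\eqref{eq:plug} over the first $2n$ steps of the routine of client $i$ has $\rho$-norm $\cO(\alpha_i\Lambda^{1/p}n^{1-1/p})$.
\end{lemma}

\begin{lemma}\label{lem:time}
If $C_0$ and $C_2$ are large enough constants and $n\ge C_2\Lambda\log^3(2\Lambda)$, then the server overruns the epoch with probability at most $n^{-2\rho}$.
\end{lemma}

\paragraph{Summing over epochs.} Suppose that every epoch with $\theta\le1$ satisfies
\begin{equation}\label{eq:need}
\|\cB\|_{2\rho}\lesssim\Lambda\lambda_*^{-p}.
\end{equation}
Let $\bar\Lambda$ be the largest value of $\Lambda$ for $n\le T$, and let $n_0=C_2\bar\Lambda\log^3(2\bar\Lambda)$. By~\eqref{eq:split}, the epochs with $n<n_0$ contribute $\cO(Kn_0)$. For $n\ge n_0$, an overrun adds at most $4Kn\cdot n^{-2}\le4Kn\theta$ to $\|R_n\|_\rho$. The service regret adds $\cO(Kn\theta)$, by~\eqref{eq:need} and~\eqref{eq:par}. Together with~\eqref{eq:Z}--\eqref{eq:plugsum} and Lemma~\ref{lem:local}, this gives
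\[
\|R_n\|_\rho\lesssim Kn\theta+\Lambda^{\frac1p}n^{1-\frac1p}\sum_i\alpha_i
\le\frac Kn+\bar\Lambda^{\frac1p}\Big(K^{1-\frac1p}+\sum_i\alpha_i\Big)n^{1-\frac1p}+\bar\Lambda^{\frac1{p+1}}(\chi n)^{\frac p{p+1}}.
\]
The same bound holds when $\theta>1$, because $R_n\le6Kn$. Summing the geometric series shows that
\begin{equation}\label{eq:reduction}
\eqref{eq:need}\quad\Longrightarrow\quad\|R(T)\|_\rho\lesssim\Psi_{\bar\Lambda}.
\end{equation}
For PELE we have $\Lambda=C_0\Gamma\rho\log(2n)$, so~\eqref{eq:need} follows from~\eqref{eq:crude}, and $\bar\Lambda\lesssim\rho'$. The last statement of the theorem follows from $\chi\le K$, $\sum_i\alpha_i\le K$ and~\eqref{eq:markov}. \qed

\subsection{Proof of Lemma~\ref{lem:gp}}

By the triangle inequality, it suffices to estimate each $h_G$ so that the uniform error on $A$ has $L$-norm at most $\varepsilon_G=\lambda c_G^{1/p}$. If $\varepsilon_G\ge1$, use the estimate $0$.

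Otherwise choose $N=\lceil C\varepsilon_G^{-p}\log^{\kappa'p/2}(2n)\rceil$ points of $A$, each maximizing over $A$ the posterior variance given the earlier ones. This needs no observations. Variances decrease as points are added, so $|\sigma_N^2|_A\le\gamma_N/N$. In a single batch, query $G$ at each chosen point $\lceil L+\log|A|\rceil$ times. Return the posterior mean for the averaged responses.

By~\eqref{eq:gp}, the bias at $x$ is at most $\sigma_N(x)$, and the noise at $x$ is sub-Gaussian with parameter $\cO(\sigma_N(x)/\sqrt{L+\log|A|})$. By~\eqref{eq:subg}, the uniform error has $L$-norm $\cO(\sqrt{\gamma_N/N})=\cO(N^{-1/p}\log^{\kappa'/2}(2N))$. Since $\varepsilon_G\gtrsim n^{-3}$, this is at most $\varepsilon_G$ when $C$ is large. Finally, $c_G\varepsilon_G^{-p}=\lambda^{-p}$ and $\log|A|\lesssim\log(2n)$, and there are at most $\log(2K)$ groups. This gives the bound on the bill. \qed

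\subsection{Proof of Lemma~\ref{lem:local}}

By Assumption~\ref{as:noise}, pauses for service queries do not change the law of the routine. Say that phase $s$ fails if its error on the active set exceeds $2^{-s}$. Phase $0$ never fails, and phase $s\ge1$ fails with probability at most $(2^{s-1}\vartheta)^{2\rho}$.

If no phase up to $s$ fails, a maximizer of $\hat f_i$ over $A_{r_i}$ survives, and every survivor has bracket at most $4\alpha_i2^{-s}$. Thus, in the absence of earlier failures, every step from the start of phase $s\ge1$ onwards costs at most $8\alpha_i2^{-s}$. If no phase fails, the final point costs at most $8\alpha_i\vartheta$. The $\rho$-norm of the total is therefore at most a constant times
\[
\alpha_i\Big[\sum_s2^{-s}\,\Gamma\rho\,2^{sp}\log\frac{2^{1-s}}\vartheta+n\vartheta+n\sum_s2^{-s}(2^s\vartheta)^2\Big]\lesssim\alpha_i\big(\Gamma\rho\,\vartheta^{1-p}+n\vartheta\big)\le2\alpha_in\vartheta,
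\]
where the sums are over $s\ge1$ with $2^{-s}\ge\vartheta$. \qed

\subsection{Proof of Lemma~\ref{lem:time}}

Define the \emph{work} of a query to $G$ as $1/|G|$. Since $c_G^r\ge2^{-r/3}b_G^{2/3}\ge2^{-r/3}\theta^{2/3}/q_G$,
\[
\frac1{|G|}\le\frac{(2^r\theta)^{1/3}}{K\theta}\,c_G^r .
\]
For each $r$, the calls with prices $c^r$ have a bill of $\cO(\Gamma\rho\lambda_*^{-p})$. Also $\sum_{r\le r_*}(2^r\theta)^{1/3}\lesssim1$. By~\eqref{eq:par}, the total work is $\cO(\Gamma\rho\lambda_*^{-p}/(K\theta))=\cO(n/C_0)$, with a constant that does not depend on $C_0$. Choose $C_0$ so that the total work is at most $n/12$.

There are at most $M=\cO(\log^2(2n))$ batches. All prices are at least $n^{-2}$, so by~\eqref{eq:crude} there are at most $N=\cO(\Lambda n^{2p+3})$ queries.

Condition on the past, and consider a batch with work $w$. The number of queries assigned to client $j$ is binomial with mean $\mu_j\le w$, and $\sum_j\mu_j$ is the size of the batch. Let $y=\lceil6w+n/(2M)\rceil$. Client $j$ receives at least $y$ queries with probability at most $(e\mu_j/y)^y\le e\mu_j2^{1-y}$. Hence, outside an event of probability $2eN2^{-n/(2M)}$, every batch takes fewer than $6w+n/(2M)$ rounds, and the whole procedure takes fewer than $n$.

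If $C_2$ is large, $n\ge C_2\Lambda\log^3(2\Lambda)$ implies that $n/(2M)$ exceeds any prescribed constant multiple of $\Lambda\log(2n)$. Since $\Lambda\ge\rho$, the exceptional probability is then at most $n^{-2\rho}$. \qed

\section{Proof of Theorem~\ref{thm:matern}}\label{app:matern}

For M-PELE, $\Lambda$ is a constant multiple of $\rho$. By~\eqref{eq:reduction} and~\eqref{eq:bill1}, it suffices to show that the bill $\cB_2$ of Stage~2 satisfies $\|\cB_2\|_{2\rho}\lesssim\rho\lambda_*^{-p}$.

Let $\vol_l(A)$ be the total volume of the cubes of $\cQ_l$ that meet $A$, with $\vol_l(A)=0$ for $l<0$. Put
\[
V_J(A)=\sum_{j\ge0}(j+1)^52^{-jd}\vol_{J-j}(A)\lesssim1 .
\]
The proof of Lemma~\ref{lem:multi}, given below, shows that a draw of $G$ at index $m$ has a bill of
\begin{equation}\label{eq:draw}
\cO\big(\lambda^{-p}\,2^{-m(2\nu+d)}\,V_{J_G-m}(A)\big).
\end{equation}

In the call on $S_r$, say that $G$ is \emph{cheap} if $c_G^r=2^{-r}$, and \emph{expensive} otherwise. All cheap groups have the same depth $J(r)$, the least integer with $2^{-J(r)\nu}\le c_*\lambda_*2^{-r/p}$. The following packing lemma controls their cost.

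\begin{lemma}\label{lem:pack}
For every integer $j\ge0$, we have $\sum_{r=0}^{r_*}\vol_{J(r)-j}(S_r)\lesssim j+Z$.
\end{lemma}

It follows that $\sum_rV_{J(r)-m}(S_r)\lesssim m+Z$.

Let $Y_m$ be the number of expensive draws at index $m$ over all the shells. By~\eqref{eq:price}, a draw in the call on $S_r$ is expensive with probability at most $\sum_Gq_Gb_G^{1/p}/\bar c_r\lesssim(2^r\omega)^{1/p}$. These bounds have sum $\cO(1)$ over $r\le r_*$. Given Stage~1, $Y_m$ is therefore a sum of independent Bernoulli variables with total mean $\cO(N_m)$, so $\E e^{Y_m}\le e^{\cO(N_m)}$. Since $N_m=\lceil2\rho4^{m\nu}(m+1)^4\rceil$, this gives $\|Y_m\|_{2\rho}\lesssim N_m+\rho\lesssim N_m$.

We apply~\eqref{eq:draw}, with $V\lesssim1$ for the expensive draws, and then~\eqref{eq:Z}:
\[
\|\cB_2\|_{2\rho}\lesssim\lambda_*^{-p}\sum_{m\ge0}2^{-m(2\nu+d)}\big\|N_m(m+Z)+Y_m\big\|_{2\rho}
\lesssim\rho\lambda_*^{-p}\sum_{m\ge0}(m+1)^52^{-md}\lesssim\rho\lambda_*^{-p}.
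\]
This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:pack}}

Let $l_r=J(r)-j$. By~\eqref{eq:par}, $\lambda_*\le2^{-r_*(1-1/p)}$, and so $2^{-J(r)\nu}\le2^{-r}2^{-(r_*-r)/2}$. If $l_r\ge0$, then~\eqref{eq:BH} gives, for all $Q\in\cQ_{l_r}$,
\[
e_Q(\Delta)=e_Q(g)\le C\,2^{j\nu-(r_*-r)/2}\,2^{-r}.
\]
Call $r$ \emph{regular} if $l_r\ge0$, $r<\bar r$, and the right side is less than $2^{-r}/64$. Indices with $l_r<0$ contribute nothing to the sum. The other irregular indices number at most $\cO(j+1)+r_*-\bar r\lesssim j+Z$, and each contributes at most $1$.

All norms on $\cP$ are equivalent. Hence, on the unit cube, the Lipschitz constant of $P\in\cP$ is at most a constant times its supremum norm. By scaling, there is a constant $l_\circ$ with the following property: for every $Q\in\cQ_l$ and $P\in\cP$, some subcube $Q'\in\cQ_{l+l_\circ}$ of $Q$ has $|P|\ge|P|_Q/2$ throughout.

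Let $r$ be regular. By~\eqref{eq:inv}, $2^{-r-2}<\Delta\le2^{1-r}$ on $S_r$. For a cube $Q\in\cQ_{l_r}$ that meets $S_r$, choose $P\in\cP$ with $|\Delta-P|_Q\le2^{-r}/64$. Then $|P|_Q\ge\frac{15}{64}2^{-r}$, so on the corresponding subcube $Q'$,
\[
|\Delta|\ge\Big(\frac{15}{128}-\frac1{64}\Big)2^{-r}>\frac{2^{-r}}{10}.
\]
Let $W_r$ be the union of these subcubes, one for each such $Q$. Its volume is $2^{-l_\circ d}\vol_{l_r}(S_r)$.

We have $l_{r'}-l_r\ge(r'-r)/(\nu p)-1$. So there is a constant integer $r_\circ\ge5$ such that $r'\ge r+r_\circ$ implies $l_{r'}\ge l_r+l_\circ$. Take two regular indices with $r'\ge r+r_\circ$. On $S_{r'}$ we have $|\Delta|\le2^{-r}/16$, so $S_{r'}$ is disjoint from $W_r$. A cube of $\cQ_{l_{r'}}$ is either contained in $W_r$ or disjoint from it. The cubes that meet $S_{r'}$ are thus disjoint from $W_r$, and so is $W_{r'}$.

Every point therefore lies in at most $r_\circ$ of the sets $W_r$, and the regular indices contribute at most $r_\circ2^{l_\circ d}$. \qed

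\subsection{Proof of Lemma~\ref{lem:multi}}

We need the following guarantee, which is proved in the next subsection.

\begin{lemma}\label{lem:halve}
Let $\eta\in(0,1]$ and $s\ge1$, and suppose that at most $s$ coordinates of $v\in\R^M$ exceed $\eta$ in absolute value. Then $\mathrm{Halve}(v,\eta,s)$ uses $\cO(M\eta^{-2}\log(2s))$ probes in at most $\log(2M)$ steps. Its output $\hat v$ has at most $8s$ nonzero coordinates, and $\bP(\|\hat v-v\|_\infty>3u\eta)\le e^{-u^2}$ for all $u\ge1$.
\end{lemma}

By~\eqref{eq:hier}, at most $s_j$ coordinates of $v_{J-j}$ exceed $2^{-J\nu}(j+1)^{-2}$ in absolute value. The lemma therefore applies to every run in the definition of $\hat h^J$.

\paragraph{Bill and batches.} The vector $v_l$ has at most $D2^{ld}\vol_l(A)$ coordinates, and $\log(2s_j)\lesssim j+1$. For $J\ge0$, the estimate $\hat h^J$ thus takes $\cO(2^{J(2\nu+d)}V_J(A))$ queries in $\cO(J+1)$ steps. We have $V_{J-1}\le2^dV_J$. Since $\nu p=2\nu+d$ and $J_G$ is minimal, we also have $c_G2^{J_G(2\nu+d)}\lesssim\lambda^{-p}$. This proves~\eqref{eq:draw}. The whole bill is at most a constant times
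\[
\lambda^{-p}\sum_mN_m2^{-m(2\nu+d)}\lesssim L\lambda^{-p}\sum_m(m+1)^42^{-md}\lesssim L\lambda^{-p}.
\]
As $\lambda c_G^{1/p}\gtrsim n^{-3}$, the number of batches is $\cO(\log(2n))$.

\paragraph{Bias.} In the rest of the proof, implied constants do not depend on $c_*$. Lemma~\ref{lem:halve} and~\eqref{eq:hier} give $|\E\hat h^J-h|_A\lesssim2^{-J\nu}$ for $J\ge0$, and this is trivial for $J<0$. By Assumption~\ref{as:noise}, the law of $\hat h_G^J$ depends only on $G$, $J$ and $A$. The expectations of~\eqref{eq:X} therefore telescope over $m$, which gives $\E\hat u=\sum_Gq_G\E\hat h_G^{J_G}$. Hence
\[
\Big|\E\hat u-\sum_Gq_Gh_G\Big|_A\lesssim c_*\lambda\bar c .
\]

\paragraph{Fluctuations.} Fix $m$. For a draw $G$ put $J=J_G-m$, and write~\eqref{eq:X} as $X=\sum_{j\ge0}X_j$, where
\[
X_j=\frac{q_G}{\pi_G}\,\Phi_{J-j}\big(\hat v^J_{J-j}-\hat v^{J-1}_{J-j}\big).
\]
Here $\hat v_J^{J-1}=0$, and $X_j=0$ for $j>J$. The function $X_j$ is a sum of at most $16s_j$ terms $P\mathbf 1_Q$, with $P\in\cP$ and $Q$ a dyadic cube. Note that $(q_G/\pi_G)2^{-J\nu}\le c_*\lambda\bar c\,2^{m\nu}$ for every $G$. Lemma~\ref{lem:halve} and~\eqref{eq:hier}, with the bound $\|v_J\|_\infty\le C_12^{-J\nu}$ when $j=0$, then give
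\[
\bP(|X_j|_A>u\tau)\le2e^{-u^2}\quad\text{for }u\ge1,\qquad\text{where }\tau=Cc_*\lambda\bar c\,2^{m\nu}(j+1)^{-2}.
\]

Let $X_{j,1},\dots,X_{j,N_m}$ be the independent copies of $X_j$ given by the draws, and let $\xi_a$ be independent random signs. By symmetrization,
\[
\Big\|\,\Big|\sum_a(X_{j,a}-\E X_j)\Big|_A\Big\|_L\le2\Big\|\,\Big|\sum_a\xi_aX_{j,a}\Big|_A\Big\|_L .
\]
Condition on the $X_{j,a}$. They involve at most $16s_jN_m$ dyadic cubes, any two of which are nested or disjoint. Classify the points of $A$ by the smallest of these cubes that contains them, if there is one. This gives at most $16s_jN_m+1$ classes, and on each class every $X_{j,a}$ agrees with an element of $\cP$.

By~\eqref{eq:nodes}, applied to each class, $|\sum_a\xi_aX_{j,a}|_A$ is at most $D$ times the maximum over $\cO(s_jN_m)$ nodes, and these nodes do not depend on the signs. Hoeffding's inequality and the first bound in~\eqref{eq:subg} show that its conditional $L$-norm is at most a constant times
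\[
\sqrt{L+\log(s_jN_m)}\,\Big(\sum_a|X_{j,a}|_A^2\Big)^{1/2}.
\]
We have $L+\log(s_jN_m)\lesssim L(j+1)(m+1)$ and $N_m\ge L$. The second bound in~\eqref{eq:subg} now yields
\[
\Big\|\,\Big|\frac1{N_m}\sum_a(X_{j,a}-\E X_j)\Big|_A\Big\|_L\lesssim\tau\sqrt{\frac{L(j+1)(m+1)}{N_m}}\lesssim\frac{c_*\lambda\bar c}{(j+1)^{3/2}(m+1)^{3/2}} .
\]
Summing over $j$ and $m$ and adding the bias bounds the error by $\cO(c_*\lambda\bar c)$. This is at most $\lambda\bar c$ when $c_*$ is small enough. \qed

\subsection{Proof of Lemma~\ref{lem:halve}}

At most $M2^{-t}$ coordinates are active in step $t$, which gives the bounds on probes and steps. The bound on the support is immediate.

Fix $u\ge1$, and call an average \emph{wrong} if its error exceeds $u\eta$. If the constant in Halve is large enough, then, given the past, each average in step $t$ is wrong with probability at most $\delta_t=e^{-u^2}2^{-t}/(16s)$. The same constant works for all $u\ge1$. Call a coordinate \emph{large} if it exceeds $3u\eta$ in absolute value.

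Consider a step with $M'>8s$ active coordinates. Some large coordinate has a wrong average with probability at most $s\delta_t$. If instead a large coordinate whose average is not wrong is dropped, then every retained average exceeds $2u\eta$ in absolute value. At least $\lfloor M'/2\rfloor-s\ge M'/4$ of them belong to coordinates of size at most $\eta$, and so are wrong. By Markov's inequality, this has probability at most $4\delta_t$. The step therefore drops a large coordinate with probability at most $8s\delta_t$.

In the final step, some average is wrong with probability at most $8s\delta_t$. If none of these events occurs, then $\|\hat v-v\|_\infty\le3u\eta$. Their total probability is at most $\sum_t8s\delta_t\le e^{-u^2}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Constructing the functions}

We construct a constant $\varepsilon_0>0$, a function $\psi$, a random point $z$, sets $U_z$, and functions $\phi_{z,\varepsilon}$ for $0\le\varepsilon\le\varepsilon_0$. All the functions have norm at most $1/2$, and they satisfy:
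\begin{enumerate}
\item[(a)] $\phi_{z,\varepsilon}(z)=\varepsilon$, and $\phi_{z,\varepsilon}\le0$ outside $U_z$;
\item[(b)] $\bP(x\in U_z)\le1/2$ for every $x$;
\item[(c)] $\E_z\phi_{z,\varepsilon}(x)^2\lesssim\varepsilon^p(\max\psi-\psi(x))\le\varepsilon^p$ for every $x$.
\end{enumerate}

\emph{Mat\'ern kernel.} Let $\psi\ge0$ be a small nonzero smooth function supported in $[0,1/4]^d$. Let $z$ be uniform on $[1/2,3/4]^d$, and let $U_z=\{x:\|x-z\|_\infty<1/16\}$. Fix a smooth $\phi$ supported in $(-1,1)^d$ with $0\le\phi\le\phi(0)=1$. Put $\phi_{z,0}=0$ and, for $\varepsilon>0$,
\[
\phi_{z,\varepsilon}(x)=\varepsilon\phi\big((x-z)/w\big),\qquad w=(C\varepsilon)^{1/\nu}.
\]
For $w\le1$, its $H^{\nu+d/2}$ norm is $\cO(\varepsilon w^{-\nu})=\cO(1/C)$. Choose $C$ large, and then $\varepsilon_0$ so small that $w\le1/16$. Properties (a) and (b) are immediate. The expectation in (c) is at most $\varepsilon^2(8w)^d\lesssim\varepsilon^p$ everywhere, and it vanishes on the support of $\psi$. This proves (c).

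\emph{SE kernel.} Fix distinct points $x_0,z_+,z_-$. The kernel is strictly positive definite, so some $\phi\in H_k$ has $\phi(x_0)=0$ and $\phi(z_\pm)=\pm1$. Let $z$ be uniform on $\{z_+,z_-\}$, and put
\[
\phi_{z_\pm,\varepsilon}=\pm\varepsilon\phi,\qquad U_{z_\pm}=\{\pm\phi>0\},\qquad\psi=k(x_0,\cdot)/2,\qquad\varepsilon_0=1/(2\|\phi\|_{H_k}).
\]
Again (a) and (b) are immediate. For (c), note that
\[
\phi(x)^2\le\|\phi\|_{H_k}^2\|k(x,\cdot)-k(x_0,\cdot)\|_{H_k}^2=4\|\phi\|_{H_k}^2(\max\psi-\psi(x)).
\]

\subsection{Bounding the regret from below}

Fix a policy, and let $\cR$ be its worst-case expected regret. Consider a base instance that does not depend on $z$, and perturb it by adding $\pm\phi_{z,\varepsilon_j}$ to each $h_j$. Let $\bP_0$ and $\bP_z$ be the laws of the queries and observations under the two instances. By the chain rule, the divergence in nats satisfies
\begin{equation}\label{eq:kl}
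\E_z\mathrm{KL}(\bP_0\|\bP_z)=\frac1{2\sigma_0^2}\,\E_0\sum_{j,t}\E_z\phi_{z,\varepsilon_j}(x_{j,t})^2 ,
\end{equation}
where $\E_z$ averages over $z$ only. If this is at most $1/8$, the inequalities of Pinsker and Jensen bound the average total variation distance by $1/4$. By (b), we then have
\begin{equation}\label{eq:miss}
\E_z\bP_z(x_{i,t}\notin U_z)\ge1/4\qquad\text{for all }i,t .
\end{equation}
We treat the four terms of $\Psi_1$ in turn. Below, $c>0$ is a sufficiently small constant.

\paragraph{The first round.} Let $h_j=\phi_{z,\varepsilon_0}$ for all $j$. The first queries are independent of $z$, so (a) and (b) give $\cR\ge K\varepsilon_0/2\ge\varepsilon_0$.

\paragraph{The global function.} Perturb the zero instance to $h_j=\phi_{z,\varepsilon}$ for all $j$, with $\varepsilon=c(KT)^{-1/p}$. By (c), the quantity~\eqref{eq:kl} is $\cO(c^p)$. Every $f_i$ equals $\phi_{z,\varepsilon}$, so (a) and~\eqref{eq:miss} give $\cR\ge KT\varepsilon/4\gtrsim(KT)^{1-1/p}$.

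\paragraph{The individual functions.} Let $m=\lfloor K/2\rfloor$ and $\varepsilon=cT^{-1/p}$, and let $z_1,\dots,z_m$ be independent copies of $z$. For $i\le m$ put $h_i=\phi_{z_i,\varepsilon}$ and $h_{m+i}=-\phi_{z_i,\varepsilon}$. If $K$ is odd, put $h_K=0$. Then $g=0$, and $f_i=\alpha_i\phi_{z_i,\varepsilon}$ for $i\le m$.

Fix $i\le m$ and condition on the other locations. Take as the base instance the one with $h_i=h_{m+i}=0$. Only two clients are perturbed, so~\eqref{eq:kl} is $\cO(T\varepsilon^p)=\cO(c^p)$. By~\eqref{eq:miss}, the regret of client $i$, averaged over all the locations, is at least $\alpha_iT\varepsilon/4$. The weights are sorted and $m\ge K/3$, so summing over $i\le m$ gives $\cR\gtrsim T^{1-1/p}\sum_{i=1}^K\alpha_i$.

\paragraph{Exploration for others.} Let $m=\max\{1,\lfloor K/3\rfloor\}\ge K/5$. Let $H$ be the set of the first $m$ clients and $I$ the set of the last $m$ clients. We use a base instance in which
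\begin{equation}\label{eq:base}
f_i=0\quad(i\in I),\qquad f_j=\alpha_j'\psi\ \text{ with }\alpha_j'\ge\alpha_j\quad(j\in H).
\end{equation}
For $K\ge3$, give the function $\psi$ to the clients in $H$, the function $-\psi$ to the next $m$ clients, and $0$ to the rest. Then $g=0$. For $K=2$, take $h_1=\psi$ and $h_2=-\frac{1-\alpha_2}{1+\alpha_2}\psi$. Then $g=\frac{\alpha_2}{1+\alpha_2}\psi$. In both cases~\eqref{eq:base} holds. The expected regret on this instance is at most $\cR$, so
\[
\E_0\sum_{j\in H}\sum_{t\le T}\alpha_j\big(\max\psi-\psi(x_{j,t})\big)\le\cR .
\]

For each $j\in H$, add $\phi_{z,\varepsilon_j}$ to $h_j$, where $\varepsilon_j=c(\alpha_j/\cR)^{1/p}$. Since $\cR\ge\varepsilon_0$, we have $\varepsilon_j\le\varepsilon_0$ for small $c$, and the perturbed functions have norm at most $1$. By (c) and the last display, the quantity~\eqref{eq:kl} is $\cO(c^p)$, so~\eqref{eq:miss} holds.

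In the perturbed instance, $f_i=(\beta_i/K)\sum_{j\in H}\phi_{z,\varepsilon_j}$ for $i\in I$. By (a), client $i$ loses at least $(\beta_i/K)\sum_{j\in H}\varepsilon_j$ at every point outside $U_z$. The set $H$ contains the $m$ largest $\alpha_j$, and $I$ contains the $m$ largest $\beta_i$. Hence
\[
\cR\ge\frac T4\sum_{i\in I}\frac{\beta_i}K\sum_{j\in H}\varepsilon_j\ge\frac c{100}\,\chi T\,\cR^{-1/p}.
\]
This gives $\cR\gtrsim(\chi T)^{p/(p+1)}$. The largest of the four terms is at least $\Psi_1/4$, which completes the proof. \qed

\end{document}
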